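\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ta}{\widetilde{\alpha}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\Gna}{\Gamma_{\mathrm{na}}}

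\begin{document}

\title{On the Read Locality of Erasures and Defects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many cells must be probed to read one message bit from an $n$-cell memory with random erasures and random stuck-at defects, where only the encoder knows the defects. Decoders may be nonlinear and adaptive, probes are counted in the worst case, and success means that all $k$ bits of a uniformly random message are read correctly. For the binary defect channel (BDC) with defect probability $\beta$, no code with $q$ probes per bit succeeds with probability above $(1-\beta^q/2)^k$, and this is the exact optimum when $n \ge kq$. At every fixed positive rate below capacity, $\log_{1/\beta}k+\omega(1)$ probes are necessary and sufficient for a vanishing failure probability. For the binary defect and erasure channel (BDEC) with erasure probability $0<\alpha<1$ and capacity $C$, the optimal coefficient of $\ln n$ in the number of probes is asymptotic to $2\alpha C/(C-R)^2$ as the rate $R$ approaches $C$. For the binary erasure channel (BEC), the coefficient is found exactly above the critical rate. Thus, the duality of erasures and defects does not extend to the cost of reading.
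\end{abstract}

\section{Introduction}

The binary erasure channel (BEC) of Elias \cite{Elias1955} loses each bit with probability $\alpha$, and the \emph{decoder} sees which bits are lost. The binary defect channel (BDC) of Kuznetsov and Tsybakov \cite{Kuznetsov1974} fixes each cell at a random value with probability $\beta$, and the \emph{encoder} sees these cells and their values. The capacities are $1-\alpha$ and $1-\beta$ \cite{Elias1955, HeegardElGamal1983}. The usual scheme for the BDC is additive encoding, which adds to the message a word chosen to agree with the defects \cite{Kuznetsov1974, Heegard1983}.

Kim and Vijaya Kumar \cite{Kim2014} described a duality between the two channels, under which capacities, linear coding schemes, minimum distances and failure probabilities correspond. They also introduced the binary defect and erasure channel (BDEC), in which each cell that is not stuck is erased with probability $\alpha$. Its capacity is
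\begin{equation}\label{eq:capacity}
C=(1-\alpha)(1-\beta).
\end{equation}
Their scheme for the BDEC spends one part of the redundancy on defects and another on erasures, and they studied how to divide it.

With the random matrices that achieve capacity in \cite{Kim2014}, the decoder looks at a constant fraction of the memory in order to return a single message bit. We study how far this cost can be reduced by any code. Let $\Gamma(R)$ be the infimum of the constants $\gamma$ such that $\gamma\ln n$ probes per bit suffice at rate $R$, with a vanishing probability that some bit is read incorrectly. Precise definitions are given in Section~\ref{subsec:model}.

Cutting the memory into blocks of logarithmic length shows that $\Gamma(R)=O((C-R)^{-2})$. This construction appears in the work of Mazumdar, Chandar and Wornell \cite{Mazumdar2014}, who also proved a lower bound on the weights of generators for the BEC. By duality, their bound \cite[Theorem~7]{Mazumdar2014} says that a \emph{linear} decoder for the BDC needs $(\frac12-o(1))\log_{1/\beta}n$ probes. Sahai and Grover \cite{Sahai2008} proved sphere-packing bounds on the \emph{bit} error probability when each bit is decoded from a \emph{fixed} neighborhood, for the binary symmetric and Gaussian channels. Locally decodable codes \cite{Katz2000} concern adversarial noise, and locally rewritable codes \cite{Kim2016} concern the cost of writing. We know of no earlier bound on the block failure probability of nonlinear local decoders in the presence of defects.

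Such decoders are hard to rule out because the encoder and the decoder can cooperate. The encoder can store pointers that lead the decoder away from defects, and a single pointer can serve many message bits. Moreover, the errors of different bits may be concentrated on a rare event, so a bound on the bit error probability is not enough.

In Section~\ref{sec:duality}, we show that this cooperation gains nothing on the BDC. For every code with $k$ message bits and $q$ adaptive probes per bit,
\begin{equation}\label{eq:intro_BDC}
P(\widehat{\bM}=\bM)\le\left(1-\frac{\beta^q}{2}\right)^k .
\end{equation}
Disjoint parities attain \eqref{eq:intro_BDC} with equality. For $q=O(\log n)$, sparse linear codes attain the corresponding failure probability within a factor $1+o(1)$ at any fixed rate below capacity. Hence $\Gamma(R)=1/\ln(1/\beta)$ for all $0<R<1-\beta$. The proof of \eqref{eq:intro_BDC} is a counting argument in the style of Razborov's proof of the switching lemma \cite{Razborov1995}. Product bounds of a similar shape are known for network reliability \cite{Lomonosov1971}, which is a special case of erasure decoding of linear codes.

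In Section~\ref{sec:BDEC}, we treat the BDEC with $0<\alpha<1$ and $0\le\beta<1$, and prove that
\begin{equation}\label{eq:intro_BDEC}
\lim_{R\uparrow C}\,(C-R)^2\,\Gamma(R)=2\alpha C .
\end{equation}
At a given capacity, the constant is proportional to the erasure probability. For $C/(1+\alpha)\le R<C$, we also determine $\Gamma(R)$ exactly on the BEC, and its nonadaptive version up to an additive constant on the BDEC. The main new step in the lower bound is that a reliable code near capacity stores almost no information about where the defects are. We combine this with the change of measure of \cite{Sahai2008} and two tools from the study of decision trees \cite{Beck2012, Alekseev2025, Goos2017}.

The matching scheme answers the redundancy allocation problem of \cite{Kim2014} for local reading near capacity. Almost all of the gap to capacity is spent on erasures, and the blocks whose defects cannot be masked are moved to spare cells.

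Section~\ref{sec:numerical} evaluates the results for the channels considered in \cite{Kim2014}, and Section~\ref{sec:conclusion} concludes the paper.

\section{Read Locality of Erasures and Defects}\label{sec:duality}

\subsection{Local Decoding}\label{subsec:model}

The message $\bM$ is uniform on $\{0,1\}^k$. The state $\bS\in\{0,1,\lambda\}^n$ is independent of $\bM$, and its entries independently take the values $0$, $1$ and $\lambda$ with probabilities $\beta/2$, $\beta/2$ and $1-\beta$. Cell $j$ is \emph{normal} if $S_j=\lambda$, and the set of the other cells, the defects, is denoted by $\cU$. A set in a superscript selects entries of a vector or rows of a matrix.

\emph{Encoding:} The contents $\bX\in\{0,1\}^n$ of the memory are an arbitrary function of $(\bM,\bS)$ such that $\bX^{\cU}=\bS^{\cU}$.

\emph{Channel:} The \emph{marks} $\xi_1,\ldots,\xi_n$ are independent Bernoulli$(\alpha)$ variables, independent of $(\bM,\bS)$. The output is $Y_j=\varepsilon$ if $\xi_j=1$ and cell $j$ is normal, and $Y_j=X_j$ otherwise. The BDC is the case $\alpha=0$, and the BEC is the case $\beta=0$.

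\emph{Decoding:} The estimate of $M_i$ is $\widehat{M}_i=T_i(\bY)$, where $T_i$ is a decision tree. Each internal node of $T_i$ probes one entry of $\bY$, and each leaf is labeled by a bit. We may assume that no cell is probed twice on a path. The decoder is \emph{nonadaptive} if the set of cells probed by each $T_i$ does not depend on $\bY$.

We call this an $(n,k,q)$ code if all the trees have depth at most $q$. Its failure probability is $P(\widehat{\bM}\ne\bM)$. Randomness, even if it is shared by the encoder and the decoder, cannot reduce this probability, since it can be fixed at its best value.

A constant $\gamma>0$ is \emph{achievable at rate $R$} if there is a sequence of $(n,\lceil Rn\rceil,\lfloor\gamma\ln n\rfloor)$ codes whose failure probability tends to zero. Then $\Gamma(R)$ is the infimum of the achievable constants, and $\Gna(R)$ is the same infimum for nonadaptive decoders. Entropy and mutual information are measured in bits, and $h(\cdot)$ is the binary entropy function. The binary divergence is measured in nats:
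\begin{equation}
d(x\|y)=x\ln\frac{x}{y}+(1-x)\ln\frac{1-x}{1-y}.
\end{equation}

\subsection{Binary Defect Channel}

Let $\alpha=0$ and $0<\beta<1$, so that $\bY=\bX$. For $\cA\subseteq\{0,1\}^n$ and a state $\bs$, let $\cA(\bs)$ be the set of words of $\cA$ that agree with all the stuck-at values of $\bs$. We say that $\bs$ \emph{settles} a tree $T$ on $\cA$ if $\cA(\bs)$ is nonempty and all of its words reach the same leaf of $T$. In that case, an encoder that must write a word of $\cA$ has no control over the output of $T$.

The following Lemma holds for every $\cA$. This will allow us to treat the message bits one at a time, regardless of how their trees overlap.

\begin{lemma}\label{lemma:settle}
For every $\cA\subseteq\{0,1\}^n$ and every decision tree $T$ of depth at most $q$,
\begin{equation}\label{eq:settle}
P(\bS\text{ settles }T\text{ on }\cA)\ge\beta^q\,P(\cA(\bS)\ne\emptyset).
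\end{equation}
\end{lemma}

\begin{IEEEproof}
Take a state $\bs$ with $\cA(\bs)\ne\emptyset$. We walk down from the root of $T$ and modify a current state $\bs'$, which is initially $\bs$. At a node that probes cell $j$, there are two cases.
\begin{itemize}
\item If all words of $\cA(\bs')$ have the same value at $j$, we follow that value.
\item Otherwise, cell $j$ is normal in $\bs'$. We toss a fair coin, make cell $j$ stuck at the outcome, and follow the outcome.
\end{itemize}
The set $\cA(\bs')$ never grows and never becomes empty. At the end, all of its words follow the path of the walk, so the final state settles $T$. Let $\kappa(\bs,\bs')$ be the probability that the final state is $\bs'$.

Now fix a state $\bs'$ that settles $T$. It determines a path of $T$. Let $\cJ$ be the set of cells on this path that are stuck in $\bs'$, so that $|\cJ|\le q$. If $\kappa(\bs,\bs')>0$, then $\bs$ is obtained from $\bs'$ by making the cells of some $\cD\subseteq\cJ$ normal. The walk from $\bs$ to $\bs'$ tosses exactly $|\cD|$ coins, and their outcomes are prescribed by $\bs'$. Hence
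\begin{equation}
\kappa(\bs,\bs')=2^{-|\cD|},\qquad
P(\bS=\bs)=\left(\frac{1-\beta}{\beta/2}\right)^{|\cD|}P(\bS=\bs').
\end{equation}
It follows that
\begin{align}
\sum_{\bs:\,\cA(\bs)\ne\emptyset}P(\bS=\bs)\,\kappa(\bs,\bs')
&\le P(\bS=\bs')\sum_{\cD\subseteq\cJ}\left(\frac{1-\beta}{\beta}\right)^{|\cD|}\label{eq:preimages}\\
&\le\beta^{-q}\,P(\bS=\bs').
\end{align}
Summing over all $\bs'$ that settle $T$ gives \eqref{eq:settle}.
\end{IEEEproof}

\begin{theorem}\label{thm:BDC}
Consider any code for the BDC in which $T_i$ has depth at most $q_i\ge1$. Then
\begin{equation}\label{eq:BDC}
P(\widehat{\bM}=\bM)\le\prod_{i=1}^{k}\left(1-\frac{\beta^{q_i}}{2}\right).
\end{equation}
If $n\ge q_1+\cdots+q_k$, some code attains \eqref{eq:BDC} with equality.
\end{theorem}

\begin{IEEEproof}
Define
\begin{equation}
\cA_i=\left\{\bx\in\{0,1\}^n\mid T_1(\bx)=M_1,\ldots,T_i(\bx)=M_i\right\}
\end{equation}
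and $p_i=P(\cA_i(\bS)\ne\emptyset)$, with $p_0=1$. Success means that $\bX\in\cA_k(\bS)$, so its probability is at most $p_k$.

Condition on $M_1,\ldots,M_{i-1}$. This fixes $\cA_{i-1}$ and does not change the law of $(\bS,M_i)$. If $\bS$ settles $T_i$ on $\cA_{i-1}$, then $T_i$ is constant on the nonempty set $\cA_{i-1}(\bS)$. With probability $\frac12$ the constant differs from $M_i$, and then $\cA_i(\bS)$ is empty. Applying Lemma~\ref{lemma:settle} and averaging over $M_1,\ldots,M_{i-1}$,
\begin{equation}
p_{i-1}-p_i\ge\frac{\beta^{q_i}}{2}\,p_{i-1},
\end{equation}
which proves \eqref{eq:BDC}.

For equality, let $T_i$ return the parity of its own group of $q_i$ cells. The encoder can store $M_i$ unless the whole group is stuck with the wrong parity. These events are independent and have probabilities $\beta^{q_i}/2$.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:BDC} remains true if the stuck-at values are biased, for example if all defects are stuck at $1$. It suffices to give the coin in Lemma~\ref{lemma:settle} the same bias, which leaves \eqref{eq:preimages} unchanged.
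\end{remark}

Disjoint parities have rate only $1/q$. The next Theorem shows that the parities can overlap until the rate is close to capacity, with asymptotically no loss. Its proof is a first moment calculation of a kind that is standard for sparse random matrices \cite{Calkin1997, Kolchin1999}, and is given in the Appendix.

\begin{theorem}\label{thm:sparse}
Fix $0<R<1-\beta$, and let $k=\lceil Rn\rceil$ and $1\le q=O(\log n)$. The least failure probability of an $(n,k,q)$ code for the BDC is
\begin{equation}\label{eq:sparse}
(1+o(1))\left\{1-\left(1-\frac{\beta^q}{2}\right)^k\right\}.
\end{equation}
A failure probability of this form is attained by a code whose decoder returns parities and whose encoder solves linear equations.
\end{theorem}

\begin{corollary}\label{cor:BDC}
On the BDC at a fixed rate $0<R<1-\beta$, a vanishing failure probability is possible if and only if $q-\log_{1/\beta}k\to\infty$. In particular,
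\begin{equation}
\Gamma(R)=\Gna(R)=\frac{1}{\ln(1/\beta)}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
The condition is equivalent to $k\beta^q\to0$. It is necessary by Theorem~\ref{thm:BDC}. It is sufficient by Theorem~\ref{thm:sparse}, applied with $\min\{q,\lceil2\log_{1/\beta}k\rceil\}$ probes.
\end{IEEEproof}

\subsection{Comparison between Erasures and Defects}

Table~\ref{tab:comparison} compares Corollary~\ref{cor:BDC} with the results for the BEC, which will be proved in Section~\ref{sec:BDEC} as the case $\beta=0$. Since $d(1-R\|\alpha)<\ln(1/\alpha)$ for $0<R<1-\alpha$, the BEC has a strictly larger $\Gamma(R)$ than the BDC of the same capacity at every such rate. The ratio is unbounded near capacity.

This is consistent with the duality of \cite{Kim2014}. The duality takes the decoding map $\widehat{\mathbf{m}}=H_0^T\mathbf{y}$ of the BDC to the encoding map $\mathbf{c}=H_0\mathbf{m}$ of the BEC. The weight of a column of $H_0$ is the cost of \emph{reading} a bit in the first case, and the cost of \emph{updating} a bit in the second.

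\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\caption{Read Locality of BEC and BDC}
\label{tab:comparison}
\centering
{\small
\begin{tabular}{|c|c|c|}
\hline
 & BEC & BDC \\ \hline\hline
Capacity $C$ & $1-\alpha$ & $1-\beta$ \\ \hline
Lower bound on $\Gamma(R)$, $0<R<C$ & $1/d(1-R\|\alpha)$ & $1/\ln(1/\beta)$ \\ \hline
Rates at which it is shown to be exact & $C/(1+\alpha)\le R<C$ & $0<R<C$ \\ \hline
$\Gamma(R)$ as $R\uparrow C$ & $\sim 2\alpha C/(C-R)^2$ & Constant \\ \hline
Optimal scheme at these rates & Disjoint blocks & Overlapping parities \\ \hline
\end{tabular}}
\end{table}

\section{Binary Defect and Erasure Channel}\label{sec:BDEC}

Throughout this section, $0<\alpha<1$, $0\le\beta<1$ and $0<R<C$. We write
\begin{equation}\label{eq:exponent}
\Delta=C-R,\qquad
\alpha_R=1-\frac{R}{1-\beta}=\alpha+\frac{\Delta}{1-\beta},\qquad
F(R)=(1-\beta)\,d(\alpha_R\|\alpha).
\end{equation}
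Note that $\alpha_R$ is the erasure probability at which the capacity falls to $R$.

\subsection{Lower Bound on the Number of Probes}

Fix a constant $\gamma$ that is achievable at rate $R$ and a sequence of codes that achieves it, with $k=\lceil Rn\rceil$ and $q=\lfloor\gamma\ln n\rfloor$.

The idea is to raise the erasure probability slightly above $\alpha_R$, so that a constant fraction of the bits is read incorrectly. Along the path of one tree, this change costs about $d(\alpha_R\|\alpha)$ nats for each \emph{normal} cell that is probed. Two points need care. The errors must not be concentrated on a rare event, and the number of normal cells on a path must be controlled although the decoder is adaptive.

For the first point, we reveal the marks of the cells that are probed often, as in \cite{Beck2012, Alekseev2025}. Let $N_j$ be the number of trees that probe cell $j$. Given $(\bM,\bS)$, start from $\cL=\emptyset$. As long as some $j\notin\cL$ has a conditional expectation of $N_j$ above $q^2$, given $(\bM,\bS)$ and the marks revealed so far, add the least such $j$ to $\cL$ and reveal $\xi_j$. For the final set $\cL$, put
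\begin{equation}
W=(\bM,\bS,\cL,\xi^{\cL}).
\end{equation}
Given $W$, the marks outside $\cL$ are still independent Bernoulli$(\alpha)$ variables, and $\E[N_j\mid W]\le q^2$ for $j\notin\cL$. Let $N$ be the number of message bits that are read incorrectly, and let $\nu=\E[N\mid W]$.

\begin{lemma}\label{lemma:expose}
We have $\E|\cL|\le n/q$. Whenever $\nu>0$,
\begin{equation}\label{eq:second_moment}
P(N=0\mid W)\le q^3/\nu .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Each cell joins $\cL$ at a time when the conditional expectation of its $N_j$ exceeds $q^2$. Summing over these times gives $q^2\,\E|\cL|\le\E\sum_{j\in\cL}N_j\le kq$, which proves the first claim.

For the second claim, all probabilities are conditioned on $W$. Fix a leaf of $T_i$ that has positive probability, and let $\cJ$ be the set of cells outside $\cL$ on its path. The event that $T_i$ reaches this leaf depends only on the marks in $\cJ$. For any tree $T_{i'}$, the two events
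\begin{equation*}
\{T_{i'}\text{ probes no cell of }\cJ\text{ and is wrong}\},\qquad
\{T_{i'}\text{ probes a cell of }\cJ\}
\end{equation*}
depend only on the marks outside $\cJ$, because those marks determine the path of $T_{i'}$ until it first reaches $\cJ$. Summed over $i'$, their probabilities are at most $\nu$ and $|\cJ|q^2\le q^3$, respectively. Thus, the expectation of $N$ given the leaf is at most $\nu+q^3$. Summing over $i$ and over the leaves at which $T_i$ is wrong gives $\E[N^2\mid W]\le\nu(\nu+q^3)$. Chebyshev's inequality yields \eqref{eq:second_moment}.
\end{IEEEproof}

We now define the changed channel. Let $\alpha<\ta<1$, and let $\cK$ be a set of cells that is a function of $W$. Under the law $Q$, the variable $W$ has the same distribution as under $P$. Given $W$, the marks outside $\cL$ are independent, with parameter $\alpha$ in $\cK\setminus\cL$ and parameter $\ta$ outside $\cK\cup\cL$. Let $t_i$ be the number of normal cells outside $\cK\cup\cL$ that $T_i$ probes.

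\begin{lemma}\label{lemma:tilt}
Let $\eta\ge0$ and $\theta>0$ be constants. Suppose that $\E|\cK|\le\eta n+o(n)$, that $\max_iQ(t_i>\theta q)\to0$, and that
\begin{equation}\label{eq:tilt_condition}
(1-\beta)(1-\ta)+\eta\left\{\ta-\alpha+\frac{d(\alpha\|\ta)}{\ln2}\right\}<R .
\end{equation}
Then $\gamma\,\theta\,d(\ta\|\alpha)\ge1$.
\end{lemma}

\begin{IEEEproof}
The proof has two parts. First, we show that many bits are wrong under $Q$. Since $\bM$ and $\bS$ are independent,
\begin{equation}\label{eq:tilt_information}
I_Q(\bM;\bY)\le I_Q(\bM;\xi,\bY\mid\bS)\le I_Q(\bM;\xi\mid\bS)+\E_Q\left|\{j\notin\cU\mid\xi_j=0\}\right|.
\end{equation}
The term $I_Q(\bM;\xi\mid\bS)$ is at most the mean divergence of the law of $\xi$ given $(\bM,\bS)$ from the law of $n$ independent Bernoulli$(\ta)$ variables. Under $Q$, the marks can be drawn one at a time, and the parameter of each mark is chosen before the mark is drawn. Therefore
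\begin{align}
I_Q(\bM;\xi\mid\bS)&\le\frac{d(\alpha\|\ta)}{\ln2}\,\E|\cK\cup\cL|,\label{eq:tilt_leak}\\
\E_Q\left|\{j\notin\cU\mid\xi_j=0\}\right|&\le n(1-\beta)(1-\ta)+(\ta-\alpha)\,\E|\cK\cup\cL|,
\end{align}
where \eqref{eq:tilt_leak} follows from the chain rule for divergence. By Lemma~\ref{lemma:expose} and \eqref{eq:tilt_condition}, we get $H_Q(\bM\mid\bY)=\Omega(k)$. Fano's inequality, applied to each bit, and the concavity of $h$ give a constant $c>0$ such that
\begin{equation}\label{eq:tilt_errors}
\frac1k\sum_{i=1}^{k}Q(\widehat{M}_i\ne M_i)\ge c
\end{equation}
for all large $n$.

Second, we return to $P$. Let $\Lambda_i$ be the natural logarithm of the ratio of the $Q$-probability to the $P$-probability, given $W$, of the leaf that $T_i$ reaches. It is a sum of $t_i$ terms, each equal to $\ln\frac{\ta}{\alpha}$ or $\ln\frac{1-\ta}{1-\alpha}$. Under $Q$, the variable $\Lambda_i-t_i\,d(\ta\|\alpha)$ is a sum of at most $q$ bounded martingale differences, so it has mean zero and variance $O(q)$. Put $\Lambda=\theta q\,d(\ta\|\alpha)+q^{2/3}$. Then $\max_iQ(\Lambda_i>\Lambda)\to0$, and
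\begin{equation}
\nu\ge k\,e^{-\Lambda}\,\psi(W),\qquad
\psi(W)=\frac1k\sum_{i=1}^{k}Q(\widehat{M}_i\ne M_i,\ \Lambda_i\le\Lambda\mid W).
\end{equation}
We have $0\le\psi\le1$, and $\E\psi\ge c-o(1)$ by \eqref{eq:tilt_errors}. Thus, $\psi\ge c/2$ with probability at least $c/2-o(1)$.

If $\gamma\theta\,d(\ta\|\alpha)<1$, then $\nu\ge n^{\Omega(1)}$ on this event. By \eqref{eq:second_moment}, the failure probability is then at least $c/2-o(1)$, which is a contradiction.
\end{IEEEproof}

It remains to bound $t_i$. An adaptive decoder can avoid defects if the memory records their locations. The following Lemma shows that any such record is paid for by the gap to capacity. We use Shearer's inequality \cite{Chung1986} in the following form: if a random set $\cT$ is independent of $(\mathbf{Z},Z')$ and contains each index with probability $p$, then $H(\mathbf{Z}^{\cT}\mid\cT,Z')\ge p\,H(\mathbf{Z}\mid Z')$.

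\begin{lemma}\label{lemma:locations}
Every sequence of codes with $k=\lceil Rn\rceil$ and vanishing failure probability satisfies
\begin{equation}\label{eq:locations}
I(\bX;\cU)\le\frac{\Delta n}{(1-\sqrt{\alpha})^2}+o(n).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We generate the erasures in two stages. Let $\cT$ contain each cell with probability $\sqrt\alpha$, independently of everything else, and let $\cV_0$ be the complement of $\cT\setminus\cU$. Obtain $\cV$ from $\cV_0$ by adding each remaining cell independently with probability $p=1-\sqrt\alpha$. Then $\cU\subseteq\cV_0\subseteq\cV$, and we may take $\cV$ to be the set of unerased cells.

The message is independent of $(\cU,\cV_0,\cV)$, and $\E|\cV|=(\beta+C)n$. By Fano's inequality,
\begin{equation}\label{eq:loc_fano}
Rn-o(n)\le I(\bM;\bX^{\cV}\mid\cV)\le(\beta+C)n-H(\bX^{\cV}\mid\bM,\cV).
\end{equation}
Since the stuck-at values are uniform, $H(\bX^{\cU}\mid\bM,\cU,\cV_0)=\beta n$. Hence
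\begin{equation}\label{eq:loc_stuck}
H(\bX^{\cV_0}\mid\bM,\cV_0)\ge\beta n,\qquad H(\bX\mid\bM,\cU,\cV_0)\ge\beta n .
\end{equation}
Given $\cV_0$, the set $\cV$ is independent of $(\bM,\bX)$. Therefore
\begin{align}
\Delta n+o(n)&\ge H(\bX^{\cV}\mid\bM,\cV,\cV_0)-\beta n\label{eq:loc_1}\\
&\ge H(\bX^{\cV_0}\mid\bM,\cV_0)-\beta n+p\,H(\bX\mid\bX^{\cV_0},\bM,\cV_0)\label{eq:loc_2}\\
&\ge p\left\{H(\bX\mid\bM,\cV_0)-\beta n\right\}\label{eq:loc_3}\\
&\ge p\,I(\bX;\cU\mid\bM,\cV_0),\label{eq:loc_4}
\end{align}
where \eqref{eq:loc_1} follows from \eqref{eq:loc_fano}, and \eqref{eq:loc_2} from Shearer's inequality on the cells outside $\cV_0$. Also, \eqref{eq:loc_3} and \eqref{eq:loc_4} follow from the two parts of \eqref{eq:loc_stuck}.

Next, we remove the conditioning on $\cV_0$. This set is a function of $(\cT,\cU\cap\cT)$, and the cells belong to $\cU$ independently. A second use of Shearer's inequality gives
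\begin{align}
I(\bX;\cV_0\mid\bM)&\le I(\bX;\cU\cap\cT\mid\bM,\cT)\\
&=\sqrt\alpha\,H(\cU)-H(\cU\cap\cT\mid\bX,\bM,\cT)\le\sqrt\alpha\,I(\bX;\cU\mid\bM).
\end{align}
Since $I(\bX;\cV_0\mid\bM,\cU)=0$, the chain rule yields
\begin{equation}\label{eq:loc_5}
I(\bX;\cU\mid\bM,\cV_0)=I(\bX;\cU\mid\bM)-I(\bX;\cV_0\mid\bM)\ge p\,I(\bX;\cU\mid\bM).
\end{equation}
Finally, $I(\bX;\cU)\le I(\bX;\cU\mid\bM)$ because $\bM$ and $\cU$ are independent. Thus, \eqref{eq:loc_4} and \eqref{eq:loc_5} imply \eqref{eq:locations}.
\end{IEEEproof}

A bound on mutual information controls typical cells, whereas the decoder chooses which cells to probe. To control every small set of cells, we use the density-restoring partition of \cite{Goos2017}, whose proof we include in the form needed here. A similar use against query algorithms with advice appears in \cite{Coretti2018}. Let $\bB$ be the indicator vector of $\cU$, and let $\pi$ denote its product law as well as the marginals of that law.

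\begin{lemma}[cf. \cite{Goos2017}]\label{lemma:dense}
Let $0<\beta<1$ and $\delta>0$, and let $Z_0$ be a random variable with finitely many values. There is a function $Z$ of $(Z_0,\bB)$ that determines $Z_0$, a set of cells $\cK$ and the values $\bB^{\cK}$, such that
\begin{align}
P(\bB^{\cJ}=\bz\mid Z)&\le e^{\delta|\cJ|}\,\pi(\bz)\quad\text{for all $\cJ$ disjoint from $\cK$ and all $\bz$},\label{eq:dense}\\
\delta\,\E|\cK|&\le I(Z_0;\bB)\ln2+1.\label{eq:dense_size}
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix a value of $Z_0$. Let $\mu$ be the conditional law of $\bB$, and let $\Omega_1$ be its support. As long as $\Omega_t$ is nonempty, choose a largest set $\cK_t$ for which some $\bz_t$ satisfies
\begin{equation}
\mu(\bB^{\cK_t}=\bz_t\mid\Omega_t)\ge e^{\delta|\cK_t|}\,\pi(\bz_t).
\end{equation}
The empty set qualifies, so such a set exists. Let $\Pi_t$ be the part of $\Omega_t$ on which $\bB^{\cK_t}=\bz_t$, and put $\Omega_{t+1}=\Omega_t\setminus\Pi_t$. If $\bB\in\Pi_t$, we set $Z=(Z_0,t)$ and $\cK=\cK_t$. A set $\cJ$ that violated \eqref{eq:dense} could be added to $\cK_t$, so \eqref{eq:dense} holds.

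We have $\mu(\Pi_t)\ge\mu(\Omega_t)\,e^{\delta|\cK_t|}\,\pi(\Pi_t)$, and hence
\begin{equation}
\delta\sum_t\mu(\Pi_t)|\cK_t|\le\sum_t\mu(\Pi_t)\ln\frac{\mu(\Pi_t)}{\pi(\Pi_t)}+\sum_t\mu(\Pi_t)\ln\frac{1}{\mu(\Omega_t)}.
\end{equation}
By the log sum inequality, the first sum on the right is at most the divergence of $\mu$ from $\pi$. Since $\mu(\Pi_t)=\mu(\Omega_t)-\mu(\Omega_{t+1})$, the second is at most $\int_0^1\ln(1/x)\,\mathrm{d}x=1$. Averaging over $Z_0$ gives \eqref{eq:dense_size}.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
For $0<\alpha<1$, $0\le\beta<1$ and $0<R<C$,
\begin{equation}\label{eq:lower_fixed}
\Gamma(R)\ge\frac{1-\beta}{F(R)},\qquad\Gna(R)\ge\frac{1}{F(R)}.
\end{equation}
Moreover,
\begin{equation}\label{eq:lower_limit}
\liminf_{R\uparrow C}\,(C-R)^2\,\Gamma(R)\ge2\alpha C .
\end{equation}
\end{theorem}

\begin{IEEEproof}
1) Proof of \eqref{eq:lower_fixed}

Apply Lemma~\ref{lemma:tilt} with $\cK=\emptyset$ and $\eta=0$, and let $\ta\downarrow\alpha_R$. The choice $\theta=1$ is always allowed. For a nonadaptive decoder, every $\theta>1-\beta$ is allowed by Hoeffding's inequality.

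2) Proof of \eqref{eq:lower_limit}

We will use the expansion
\begin{equation}\label{eq:taylor}
d(\alpha+x\|\alpha)\sim\frac{x^2}{2\alpha(1-\alpha)}\qquad(x\to0).
\end{equation}
For $\beta=0$, the claim follows from \eqref{eq:lower_fixed} and \eqref{eq:taylor}. Suppose that $\beta>0$, and fix $\tau>0$.

Apply Lemma~\ref{lemma:dense} with $Z_0=(\bX,\cL,\xi^{\cL})$ and $\delta=\tau^2$. The resulting $Z$ and $\cK$ are functions of $W$. By Lemma~\ref{lemma:expose}, $H(\cL,\xi^{\cL})\le n\,h(1/q)+n/q=o(n)$. Thus, Lemma~\ref{lemma:locations} and \eqref{eq:dense_size} give $\E|\cK|\le\eta n+o(n)$ with
\begin{equation}
\eta=\frac{\Delta}{\tau^2(1-\sqrt\alpha)^2}.
\end{equation}
Take $\ta=\alpha+(1+\tau)\Delta/(1-\beta)$. The left side of \eqref{eq:tilt_condition} is $R-\tau\Delta+O(\Delta^2)$, where the implied constant depends only on $\alpha$, $\beta$ and $\tau$. Hence \eqref{eq:tilt_condition} holds when $\Delta$ is small enough.

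Under $Q$, the law of $\xi$ given $W$ depends only on $(\cL,\xi^{\cL},\cK)$, which is determined by $Z$. Thus, $\xi$ and $\bB$ are independent given $Z$, and \eqref{eq:dense} remains valid when we also condition on $\xi$. Once $Z$ and $\xi$ are fixed, each $Y_j$ is a function of $B_j$. We can therefore simulate $T_i$ by a binary decision tree of depth at most $q$, which queries $B_j$ whenever $T_i$ probes a cell $j\notin\cK$.

If the queried bits had the law $\pi$, this tree would find more than $(1-\beta+\tau)q$ normal cells with probability at most $e^{-2\tau^2q}$, by Hoeffding's inequality. By \eqref{eq:dense}, the actual probability of each leaf is at most $e^{\tau^2q}$ times its probability under $\pi$. Hence
\begin{equation}
Q\left(t_i>(1-\beta+\tau)q\right)\le e^{-\tau^2q}.
\end{equation}
Lemma~\ref{lemma:tilt} applies with $\theta=1-\beta+\tau$ to every achievable $\gamma$. Together with \eqref{eq:taylor}, it gives
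\begin{equation}
\liminf_{R\uparrow C}\,\Delta^2\,\Gamma(R)\ge\frac{2\alpha(1-\alpha)(1-\beta)^2}{(1-\beta+\tau)(1+\tau)^2}.
\end{equation}
Letting $\tau\to0$ proves \eqref{eq:lower_limit}.
\end{IEEEproof}

\subsection{Redundancy Allocation for Local Decoding}

The component codes of our scheme are those of \cite{Heegard1983, Kim2014}. A $[b,k_0,l]$ code is given by a $b\times(k_0+l)$ binary matrix $G=[G_1\ \ G_0]$. It stores $k_0$ bits $\mathbf{m}$ as $G_1\mathbf{m}+G_0\mathbf{d}$, where $\mathbf{d}\in\{0,1\}^l$ is chosen to match the defects. Suppose that the block has a set $\cU$ of $u$ defects and a set $\cV$ of $v$ unerased cells. Masking is possible if $\rank(G_0^{\cU})=u$, and $\mathbf{m}$ is then recovered if $\rank(G^{\cV})=k_0+l$. For a uniformly random $G$, the union bound over linear dependencies gives
\begin{equation}\label{eq:ranks}
P\left(\rank(G_0^{\cU})<u\right)\le2^{u-l},\qquad
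P\left(\rank(G^{\cV})<k_0+l\right)\le2^{k_0+l-v}.
\end{equation}

The two kinds of failure play different roles. The encoder learns of a masking failure in time to store the data elsewhere, so such failures only need to affect a vanishing fraction of the blocks. An erasure failure must be avoided in every block. We therefore give the defects almost no margin and provide a few spare cells. Moving atypical blocks to a secondary area is a familiar device in locally decodable compression \cite{Vatedka2020}.

Fix a small $\delta>0$. A \emph{block} uses a $[b,k_0,l]$ code and a \emph{spare page} uses a $[b',k_0',l']$ code, where
\begin{align}
b&=\left\lceil\frac{\ln n}{F(R)-3\delta}\right\rceil,&k_0&=\lceil(R+\delta)b\rceil,&l&=\lceil(\beta+2\delta)b\rceil,\label{eq:block}\\
b'&=\left\lceil\frac{33\ln n}{C^2}\right\rceil,&k_0'&=\lfloor Cb'/2\rfloor,&l'&=\lceil(\beta+C/4)b'\rceil.\label{eq:page}
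\end{align}
A block is \emph{rejected} if $|u-\beta b|>\delta b$ or $\rank(G_0^{\cU})<u$. Let $g$ and $J$ be constants to be chosen, and put $z=\lfloor(k_0'-g)/J\rfloor$. The memory is divided into groups, each consisting of $g$ blocks and $\lceil k_0/z\rceil$ spare pages.

\emph{Encoding:} Each block is assigned $k_0$ message bits, which are cut into $\lceil k_0/z\rceil$ segments of at most $z$ bits. A block that is not rejected stores its own bits. The $t$-th spare page of a group stores $g$ bits that indicate the rejected blocks, followed by the $t$-th segment of each rejected block. This fits if at most $J$ blocks of the group are rejected.

\emph{Decoding:} To read a bit in the $t$-th segment of a block, probe that block and the $t$-th spare page of its group. Decode the page. If the page shows that the block is rejected, take the bit from the page. Otherwise, decode the block.

\begin{theorem}\label{thm:upper}
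For $0<\alpha<1$, $0\le\beta<1$ and $C/(1+\alpha)\le R<C$,
\begin{equation}\label{eq:upper}
\Gna(R)\le\frac{1}{F(R)}+\frac{33}{C^2}.
\end{equation}
If $\beta=0$, the second term can be omitted.
\end{theorem}

\begin{IEEEproof}
The decoder is nonadaptive and probes $b+b'$ cells. We bound the failure probability and then the rate.

First, consider a block with a random $G$. By Hoeffding's inequality and \eqref{eq:ranks}, it is rejected with probability at most $2e^{-2\delta^2b}+2^{-\delta b}$. Call the block \emph{lost} if it is not rejected and $\rank(G^{\cV})<k_0+l$. Define $\rho$ by
\begin{equation}
2^{\rho}=\frac{\alpha_R(1-\alpha)}{\alpha(1-\alpha_R)}.
\end{equation}
The assumption on $R$ means that $\alpha<\alpha_R\le2\alpha/(1+\alpha)$, so $0<\rho\le1$. Given $u$, the number $b-v$ of erasures is binomial with parameters $b-u$ and $\alpha$. Therefore
\begin{align}
P(\text{lost})&\le\max_{|u-\beta b|\le\delta b}2^{\rho(k_0+l-b)}\left(1-\alpha+\alpha2^{\rho}\right)^{b-u}\label{eq:lost_1}\\
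&\le2^{4\delta b+2}\left\{2^{-\rho\alpha_R}\left(1-\alpha+\alpha2^{\rho}\right)\right\}^{(1-\beta)b}\label{eq:lost_2}\\
&=2^{4\delta b+2}\,e^{-bF(R)}\le4/n,
\end{align}
where \eqref{eq:lost_1} follows from \eqref{eq:ranks} and $\min\{1,x\}\le x^{\rho}$. Also, \eqref{eq:lost_2} follows from $k_0+l-b\le-(1-\beta)\alpha_Rb+3\delta b+2$ and $1\le1-\alpha+\alpha2^{\rho}\le2$.

By Markov's inequality, we can fix a $G$ for which the probabilities of rejection and of loss are both at most three times these bounds. The probability that some block is lost is then at most $12/b$. A block is rejected with probability at most $n^{-c}$ for some constant $c>0$ and all large $n$. Take $J=\lceil1/c\rceil$. Since blocks are rejected independently, a group has more than $J$ rejected blocks with probability at most $g^{J+1}n^{-c(J+1)}=o(1/n)$.

Next, consider a spare page. Except with probability $2e^{-C^2b'/32}$, it has at most $(\beta+C/8)b'$ defects and at least $(\beta+7C/8)b'$ unerased cells. By \eqref{eq:ranks}, there is a matrix for which both rank conditions hold except with probability
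\begin{equation}
2e^{-C^2b'/32}+3\cdot2^{-Cb'/8}\le5n^{-33/32}.
\end{equation}
A union bound over all groups and pages shows that the failure probability of the scheme tends to zero.

Finally, for large $n$ the spare pages of a group occupy at most $Kb$ cells, where $K$ depends on $\alpha$, $\beta$, $R$ and $\delta$ but not on $g$. The rate is at least $(R+\delta)g/(g+K)-o(1)$, which exceeds $R$ if $g$ is a large enough constant. Letting $\delta\to0$ proves \eqref{eq:upper}. If $\beta=0$, no block is rejected and the spare pages can be removed.
\end{IEEEproof}

\begin{corollary}\label{cor:BDEC}
For the BDEC with $0<\alpha<1$ and $0\le\beta<1$,
\begin{equation}
\lim_{R\uparrow C}\,(C-R)^2\,\Gamma(R)=\lim_{R\uparrow C}\,(C-R)^2\,\Gna(R)=2\alpha C .
\end{equation}
For the BEC and $\frac{1-\alpha}{1+\alpha}\le R<1-\alpha$,
\begin{equation}
\Gamma(R)=\Gna(R)=\frac{1}{d(1-R\|\alpha)}.
\end{equation}
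\end{corollary}

\begin{IEEEproof}
By \eqref{eq:exponent} and \eqref{eq:taylor}, $F(R)\sim\Delta^2/(2\alpha C)$. Since $\Gamma(R)\le\Gna(R)$, both claims follow from Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper}.
\end{IEEEproof}

\begin{remark}\label{remark:allocation}
For $\beta>0$, the scheme of \cite{Kim2014} applied to separate blocks does not reach this constant under any allocation. Suppose that each block has length $b=\lfloor\gamma\ln n\rfloor$, with $l$ parity bits for defects and $r$ for erasures, and that a bit is read by decoding its block. As in \cite{Kim2014}, a block fails if a defect is not masked or the decoder selects a wrong codeword. Put
\begin{equation}
a=\alpha(1-\beta),\qquad\sigma_0=\sqrt{\beta(1-\beta)},\qquad\sigma_1=\sqrt{a(1-a)},\qquad\sigma=\sigma_0+\sigma_1 .
\end{equation}
Since $l+r\le(\beta+a+\Delta)b$, either $l\le(\beta+\Delta\sigma_0/\sigma)b$ or $r\le(a+\Delta\sigma_1/\sigma)b$. A block with more than $l$ defects, or with more than $r$ erasures, fails with probability at least $\frac12$. The blocks are independent, so Cram\'er's theorem shows that a vanishing failure probability requires
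\begin{equation}
\gamma\,\max\left\{d(\beta+\Delta\sigma_0/\sigma\,\|\,\beta),\ d(a+\Delta\sigma_1/\sigma\,\|\,a)\right\}\ge1 .
\end{equation}
As $\Delta\to0$, this gives $\Delta^2\gamma\ge2\sigma^2-o(1)$. Note that $\sigma^2>\sigma_1^2\ge\alpha C$.
\end{remark}

\section{Numerical Results}\label{sec:numerical}

The values in this section are evaluations of the formulas above, and no simulation is involved.

Theorem~\ref{thm:BDC} applies at finite lengths. For example, let $\beta=0.05$ and $k=2^{20}$. Every code with $8$ probes per bit fails with probability at least $2.0\times10^{-5}$, and every code with $9$ probes per bit fails with probability at least $1.0\times10^{-6}$, however many cells it uses.

Table~\ref{tab:channels} lists the five channels of capacity $0.95$ in \cite{Kim2014} that have both erasures and defects. It compares the optimal limit $2\alpha C$ of Corollary~\ref{cor:BDEC} with the lower bound $2\sigma^2$ of Remark~\ref{remark:allocation} for separate blocks. In the limit $n\to\infty$ followed by $R\uparrow C$, the spare pages reduce the number of probes by at least the factor in the last column. No other code improves on them in this limit.

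\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\caption{Limiting Coefficient of $\ln n/(C-R)^2$ in the Number of Probes}
\label{tab:channels}
\centering
{\small
\begin{tabular}{|c|c|c|c|c|}
\hline
$\alpha$ & $\beta$ & Separate blocks, $2\sigma^2$ & Optimum, $2\alpha C$ & Ratio \\ \hline\hline
0.0404 & 0.0100 & 0.175 & 0.077 & 2.27 \\ \hline
0.0306 & 0.0200 & 0.193 & 0.058 & 3.32 \\ \hline
0.0253 & 0.0253 & 0.195 & 0.048 & 4.05 \\ \hline
0.0200 & 0.0306 & 0.192 & 0.038 & 5.06 \\ \hline
0.0100 & 0.0404 & 0.173 & 0.019 & 9.12 \\ \hline
\end{tabular}}
\end{table}

\section{Conclusions}\label{sec:conclusion}

We bounded the worst-case number of probes needed to read a bit from a memory with random defects and erasures, allowing nonlinear and adaptive decoders. On the BDC, parities are optimal, and $\Gamma(R)$ is the same at all positive rates below capacity. With any positive erasure probability, $\Gamma(R)$ grows like $2\alpha C/(C-R)^2$ near capacity. Erasures and defects of equal probability therefore cost the same rate but very different numbers of probes.

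Two cases remain open. When both $\alpha$ and $\beta$ are positive, we have not found $\Gamma(R)$ exactly at a fixed rate. For the BEC, we have not determined it below the critical rate $(1-\alpha)/(1+\alpha)$.

\appendix[Proof of Theorem~\ref{thm:sparse}]

The lower bound is Theorem~\ref{thm:BDC}. For the upper bound, put $\zeta=k\beta^q$. Along a subsequence on which $\zeta\to\infty$, the expression in braces in \eqref{eq:sparse} tends to one, and there is nothing to prove. We may therefore assume that $\zeta$ is bounded. Then $q\to\infty$, the expression in braces is $\Theta(\zeta)$, and $\zeta\ge n^{-O(1)}$.

For each $i$, draw $q$ cells independently and uniformly, with replacement, and let $T_i$ return the sum modulo $2$ of the drawn cells. The encoder solves the equations $T_i(\bx)=M_i$ for the normal cells. It suffices to bound the failure probability averaged over the draws.

Let $\hb=|\cU|/n$, and let $v=n-|\cU|$ be the number of normal cells. Except with probability $2\exp(-2n^{1/3})=o(\zeta)$, we have $|\hb-\beta|\le n^{-1/3}$, and hence $\hb^{\,q}=(1+o(1))\beta^q$. Condition on such a state.

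Call an equation \emph{blocked} if all of its draws are defects. The probability that some blocked equation is false is $1-(1-\hb^{\,q}/2)^k$, which has the form \eqref{eq:sparse}. If all blocked equations are true, the encoder succeeds whenever the other equations, restricted to the normal cells, are linearly independent. Let $\phi_t$ be the probability that none of $t$ given equations is blocked and that their restrictions sum to zero. It remains to prove that
\begin{equation}\label{eq:app_goal}
\sum_{t=1}^{k}\binom{k}{t}\phi_t=o(\zeta).
\end{equation}

We use two bounds on $\phi_t$. Suppose that $j$ of the $tq$ draws are normal cells. The restrictions sum to zero only if these draws can be split into equal pairs. A union bound over pairings shows that this has probability at most $(j/v)^{j/2}\le(tq/v)^{j/2}$. Each equation contributes at least one of the $j$ draws, so
\begin{equation}\label{eq:app_pairs}
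\phi_t\le\left\{\left(\hb+(1-\hb)\sqrt{tq/v}\right)^q-\hb^{\,q}\right\}^t .
\end{equation}
Also, Fourier inversion on $\{0,1\}^v$ gives
\begin{equation}\label{eq:app_fourier}
\phi_t\le2^{-v}\sum_{w=0}^{v}\binom{v}{w}\left|1-\frac{2w}{n}\right|^{tq}.
\end{equation}
We consider four ranges of $t$, where $\delta>0$ is a small constant.

1) $t\le n/q^4$

Here $\sqrt{tq/v}=O(q^{-3/2})$, so the expression in braces in \eqref{eq:app_pairs} is $O(\beta^qq^{-1/2})$. These terms contribute at most $\exp\left(O(\zeta q^{-1/2})\right)-1=o(\zeta)$.

2) $n/q^4<t\le v/(4q)$

Here $\binom{k}{t}\le(eq^4)^t$ and $\sqrt{tq/v}\le\frac12$. By \eqref{eq:app_pairs}, for large $n$,
\begin{equation}
\binom{k}{t}\phi_t\le\left\{eq^4\left(\frac{1+\hb}{2}\right)^q\right\}^t\le2^{-t}.
\end{equation}
These terms contribute at most $2^{1-n/q^4}$.

3) $v/(4q)<t\le\delta n$

For $v/4\le w\le3v/4$, we have $|1-2w/n|\le1-v/(2n)$. By \eqref{eq:app_fourier} and Hoeffding's inequality,
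\begin{equation}
\phi_t\le2e^{-v/8}+\left(1-\frac{v}{2n}\right)^{v/4}\le e^{-cn}
\end{equation}
for large $n$, where $c>0$ depends only on $\beta$. Choose $\delta$ so small that $\sum_{t\le\delta n}\binom{k}{t}\le e^{cn/2}$. These terms contribute at most $e^{-cn/2}$.

4) $t>\delta n$

Since $|1-2w/n|\le\exp\left(-2\min\{w,v-w\}/n\right)$, \eqref{eq:app_fourier} gives
\begin{equation}
\phi_t\le2^{1-v}\left(1+e^{-2\delta q}\right)^v=2^{-v+o(n)}.
\end{equation}
These terms contribute at most $2^{k-v+o(n)}$, which is exponentially small because $R<1-\beta$.

The last three contributions decay faster than any power of $n$, so they are $o(\zeta)$. This proves \eqref{eq:app_goal}.

\end{document}
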